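# Exact Conditions for Componentwise Progression of Decomposed Action Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent whose knowledge is divided into components would like to keep this division as it acts. Ponomaryov and Soutchanski proved that decomposability and inseparability survive progression in the situation calculus if actions have local effects, the components share no fluents, and the successor state axioms are aligned with the components. We replace these sufficient conditions by necessary and sufficient ones. We consider finite first-order initial theories with inseparable components and a fixed partition of the signature, and we allow arbitrary effects, action sequences and shared fluents. Such a theory, together with all its decomposed extensions by axioms and static symbols, can be progressed one component at a time with inseparable results exactly when every component evolves autonomously and the shared part evolves reversibly. A weaker exact condition governs decomposability alone. The new components are second-order in general. They are finite and first-order when boundedly many atoms change, which covers local-effect and bounded action theories. For local-effect actions, under explicit assumptions on the signature, the domain size and the shared constraints, we prove a converse that uses no new symbols. We also determine how many extra shared propositional letters are needed when only reversibility fails.

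## 1 Introduction

Large logical theories are easier to maintain and to query when they are divided into parts with a small common vocabulary. Such divisions have been studied extensively for ontologies [12,13]. In reasoning about actions, Amir [1,2] partitioned the axioms of a situation calculus theory and answered queries by passing messages between the parts. Ponomaryov and Soutchanski [19] decomposed the initial theory instead, and asked whether the decomposition can be kept after an action is executed. The present paper continues their line of work.

Two properties are involved. A theory is *decomposable* if it is equivalent to a union of components that share only a given signature $\Delta$. The components are *inseparable* if they have the same consequences in $\Delta$. When both properties hold, a query in the signature of one component can be answered from that component alone.

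The update of an initial theory after an action is called *progression* [16,20]. It amounts to defining the new values of the fluents and *forgetting* [15] the old ones, and in general it needs second-order logic. First-order progressions are known for local-effect and normal actions [18], acyclic actions [17], and theories with bounded fluents or bounded unknowns [9,22]. Size bounds for the first three classes are given in [6].

The main theorem of Ponomaryov and Soutchanski [19, Theorem 4.5] states that progression preserves both properties under three assumptions: the actions have local effects, $\Delta$ contains no fluents, and the successor state axioms are syntactically aligned with the components. They give examples where preservation fails without the second or third assumption. They also remark, without proof, that a variant should hold for non-local effects modulo unique name axioms, and they leave the case of bounded action theories [8] open. We know of no later strengthening of their theorem.

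We drop all three assumptions and determine when preservation holds. Initial theories are finite and first-order, and the partition of the signature is fixed. Two conditions play the central role. *Autonomy* says that the new state of each component is determined by its old state. *Reversibility* says that the old shared state is determined by the new one. Our results are as follows.

- For any basic action theory and any sequence of ground actions, autonomy and reversibility are necessary and sufficient for componentwise progression with inseparable results. Here preservation is required of the initial theory and of its decomposed extensions by axioms and static symbols. In the same sense we give exact conditions for decomposability alone and, for bounded effects, for decomposability into finite inseparable first-order components (Theorem 4.5). The theorem of [19] and a preservation theorem for bounded action theories follow (Corollary 4.7).
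- For local-effect actions no new symbols are needed. Assume that the action arguments are shared, each component has a private predicate of positive arity, and the domain is large enough. If decomposability is preserved for all theories satisfying an invariant of the shared part, then autonomy and reversibility hold, so inseparability is preserved as well (Theorem 4.8).
- Under the same assumptions on the signature and the domain, suppose that an autonomous local-effect sequence merges up to $m$ shared states into one. Then $\lceil\log_2 m\rceil$ new shared propositional letters restore both properties, and in the worst case fewer do not (Theorem 4.9).

Reversibility has precedents as a *sufficient* condition. Amir and Russell [3] showed that logical filtering distributes over conjunction for actions that permute the states, and first-order filtering is developed in [21]. Closest to our condition are the memory, or backward deterministic, variables that Bonet and Geffner [4,5] allow to be shared in belief tracking over finitely many state variables. What is new here is the necessity results, together with the treatment of inseparability and finite axiomatizability for first-order theories. The proof of Theorem 4.8 adapts an argument of Greenwell and Lovász [11] on colourings of graph products.

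Section 2 fixes the notation. Section 3 collects the properties of forgetting that we need. Section 4 begins with negative examples and then proves the results on progression. Section 5 summarizes them.

## 2 Background

### 2.1 Conventions and Notations

We use first-order logic with equality, $\top$ and $\bot$. Signatures are finite and may contain function symbols, constants, and nullary predicates, which we call *letters*. A *$\sigma$-theory* is a set of sentences whose symbols belong to $\sigma$. A finite theory is identified with its conjunction. The set of first-order $\sigma$-sentences entailed by $T$ is denoted by $\mathrm{Cons}(T,\sigma)$.

We write $M=_\sigma N$ if the structures $M$ and $N$ have the same domain and interpret the symbols of $\sigma$ in the same way. Two structures with a common domain can be viewed as one structure for two disjoint copies of the signature. The statement $M=_\sigma N$ is then a first-order sentence.

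### 2.2 Basic Facts about Decomposability and Inseparability

A *partition* $\pi=(\Delta;\Sigma_1,\dots,\Sigma_n)$ of a signature $\tau$ consists of a *shared* block $\Delta$ and $n\ge2$ nonempty *private* blocks. We put $\tau_i=\Delta\cup\Sigma_i$. If $M=_\Delta N$, then $M[i\leftarrow N]$ is the structure that interprets $\Sigma_i$ as $N$ does and all other symbols as $M$ does.

**Definition 2.1 (Decomposition and inseparability).** A *$\pi$-decomposition* of $T$ is a sequence of $\tau_i$-theories $T_i$, $1\le i\le n$, whose union is equivalent to $T$. It is *inseparable* if $\mathrm{Cons}(T_i,\Delta)$ is the same for all $i$. A *$\pi$-family* is an inseparable sequence of finite first-order $\tau_i$-theories. The union of a family $(T_i)$ is denoted by $T$.

After padding the components with tautologies, a $\pi$-decomposition is a $\Delta$-decomposition in the sense of [19] with signature components $\Sigma_i$. We keep these blocks fixed, since the aim is to reuse a decomposition.

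The following are standard consequences of compactness and Craig's interpolation theorem [7].

**Fact 2.2 (Joint consistency and Beth definability).** Let $U$ and $V$ be first-order theories and $\delta$ a signature.

(a) If all symbols common to $U$ and $V$ are in $\delta$, and $V\cup\mathrm{Cons}(U,\delta)$ is satisfiable, then $V\cup U$ is satisfiable.

(b) If a formula $\varphi(\bar x)$ has the same extension in any two models of $U$ that agree on $\delta$, then $U\models\forall\bar x(\varphi\leftrightarrow\psi)$ for some $\delta$-formula $\psi(\bar x)$.

We also need a variant of a familiar example of non-finite axiomatizability (cf. [19, Fact 2.3]). Let $\rho_k$ say that the binary relation $\mathit{Next}$ has a walk with $k$ edges, and let
$$\eta\;=\;\exists x\,Q(x)\ \wedge\ \forall x\big(Q(x)\to\exists y(\mathit{Next}(x,y)\wedge Q(y))\big).$$

**Fact 2.3.** The sentence $\eta$ entails every $\rho_k$. If $Q$ does not occur in a first-order theory $V$, and $V\cup\{\rho_k\}$ is satisfiable for every $k$, then $V\cup\{\eta\}$ is satisfiable.

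*Proof.* The first claim is clear. For the second, compactness gives a model of $V$ with an infinite walk. Interpret $Q$ as the set of its vertices. ∎

### 2.3 Basics of the Situation Calculus

A *basic action theory* (BAT) [20] consists of foundational axioms, unique name axioms for actions, precondition axioms, an initial theory, and one *successor state axiom* (SSA)
$$F(\bar x,do(a,s))\leftrightarrow\gamma_F^+(\bar x,a,s)\vee\big(F(\bar x,s)\wedge\neg\gamma_F^-(\bar x,a,s)\big)$$
for each fluent $F$. As in [6], the initial theory is finite and first-order, and actions occur in $\gamma_F^\pm$ only in equalities $a=A(\bar t)$. We assume that the initial theory does not mention actions. Unique name axioms for objects are not built in. When they are wanted, they are written into the initial theory.

We suppress situation arguments. The *state signature* $\tau$ consists of the fluents and the *static* symbols, that is, the situation-independent predicates, functions and constants on objects. It includes the constants of the ground actions under discussion. A *state* is a $\tau$-structure, and the initial theory is a $\tau$-theory $T$.

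**Definition 2.4 (Update).** An *update* $h$ of $\tau$ is given by a first-order $\tau$-formula $\varphi_F(\bar x)$ for each fluent $F$. The state $h(M)$ has the domain and static symbols of $M$, and interprets $F$ by the extension of $\varphi_F$ in $M$. The update has *bounded effect on $T$* if there is a number $b$ such that, for every $M\models T$, the extensions of each fluent in $M$ and $h(M)$ differ in at most $b$ tuples.

Let $\chi^h$ be the result of substituting $\varphi_F$ for each $F$ in $\chi$. Then
$$h(M)\models\chi\iff M\models\chi^h.\tag{1}$$
Hence a composition of updates is an update. An update also acts on structures with additional static symbols, which it leaves unchanged.

A ground action $A(\bar c)$ defines an update: substitute it for $a$ in the SSAs, and remove the equalities between actions by their unique name axioms. A sequence $w=\alpha_1\dots\alpha_t$ of ground actions therefore defines an update, also denoted by $w$. The sequence is *executable* if, starting from any model of $T$, the precondition of each $\alpha_l$ holds after $\alpha_1\dots\alpha_{l-1}$.

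An action $A(\bar c)$ has *local effects* if, in every state, it changes only fluent atoms whose arguments are among $\bar c$. A BAT is *bounded* [8] if the number of tuples in the fluents has a fixed bound over all models of $T$ and all executable situations. Sequences of local-effect actions have bounded effect on every theory. Executable sequences of a bounded BAT have bounded effect on its initial theory.

**Example 1 (A running example).** An irrigation system has valves, which can be flipped or shut, and a pump. One component describes the fields and another describes maintenance. Both refer to the positions of the valves.
$$\begin{aligned}
Open(x,do(a,s))&\leftrightarrow(a=\mathit{flip}(x)\wedge\neg Open(x,s))\\
&\qquad\vee(Open(x,s)\wedge a\ne \mathit{flip}(x)\wedge a\ne shut(x)),\\
Wet(y,do(a,s))&\leftrightarrow\big(a=pump\wedge\exists x(Open(x,s)\wedge Feeds(x,y))\big)\vee Wet(y,s),\\
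Worn(x,do(a,s))&\leftrightarrow(a=pump\wedge Open(x,s))\vee Worn(x,s).
\end{aligned}$$
Let $\Delta=\{Open,c,d\}$, $\Sigma_1=\{Feeds,Wet\}$, $\Sigma_2=\{Worn\}$, and
$$T_1=\{\forall y\,\neg Wet(y),\ \forall x(Feeds(x,d)\leftrightarrow x=c)\},\qquad T_2=\{\forall x\,\neg Worn(x)\}.$$
Every $\Delta$-structure expands to a model of either component, so this is a $\pi$-family. The theorem of [19] does not apply, because a fluent is shared and $pump$ has non-local effects.

## 3 Properties of Forgetting

Progression may leave first-order logic, so we need the component properties for theories obtained by forgetting. The propositions of this section adapt known arguments.

**Definition 3.1 (Forgetting, after [15]).** Let $U$ be a $(\tau\cup\sigma)$-theory, where $\sigma\cap\tau=\varnothing$. The models of $\mathrm{forget}(U,\sigma)$ are the $\tau$-reducts of the models of $U$. If $U$ is first-order, we call $\mathrm{forget}(U,\sigma)$ a *projective $\tau$-theory*.

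For finite $U$, a projective theory is an existential second-order sentence. Every first-order theory is projective, and forgetting in a projective theory gives a projective theory. Clearly $U$ and $\mathrm{forget}(U,\sigma)$ entail the same $\tau$-sentences. From now on, the components of a decomposition may be projective. The members of a $\pi$-family are always finite and first-order.

The first proposition is the model-theoretic form of a multivalued dependency [10].

**Proposition 3.2 (Decomposability as closure under exchange).** *A projective $\tau$-theory $P$ has a $\pi$-decomposition iff $M[i\leftarrow N]\models P$ for all $i$ and all models $M=_\Delta N$ of $P$. In that case the theories $\mathrm{forget}(P,\tau\setminus\tau_i)$ form such a decomposition.*

*Proof.* On each $\tau_j$, the structure $M[i\leftarrow N]$ agrees with $M$ or with $N$. It therefore satisfies every component of any decomposition.

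Conversely, assume the closure property. The theory $P$ entails each $\mathrm{forget}(P,\tau\setminus\tau_i)$. If $K$ satisfies all of them, choose $M_i\models P$ with $M_i=_{\tau_i}K$. Then $K=M_1[2\leftarrow M_2]\cdots[n\leftarrow M_n]$ is a model of $P$. ∎

The next proposition extends [19, Fact 2.6].

**Proposition 3.3 (Consequences of components).** *Let $P$ be the union of projective $\tau_i$-theories $P_i$.*

1. *$\mathrm{Cons}(P,\tau)$ is equivalent to $\bigcup_i\mathrm{Cons}(P_i,\tau_i)$.*
2. *If the $P_i$ are inseparable, then $\mathrm{Cons}(P,\tau_i)=\mathrm{Cons}(P_i,\tau_i)$ for every $i$.*

*Proof.* Write $P_i=\mathrm{forget}(U_i,\sigma_i)$ with first-order $U_i$, and rename so that the $\sigma_i$ are pairwise disjoint. In both items, $P$ clearly entails the right-hand side.

1) Let $\chi$ be a $\tau$-sentence such that $\bigcup_i\mathrm{Cons}(U_i,\tau_i)\cup\{\neg\chi\}$ is satisfiable. By Fact 2.2(a) with $\delta=\tau_i$, we may replace $\mathrm{Cons}(U_i,\tau_i)$ by $U_i$, one index at a time, and keep satisfiability. Hence $P\not\models\chi$.

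2) Let $\chi$ be a $\tau_i$-sentence such that $U_i\cup\{\neg\chi\}$ is satisfiable. Add the theories $U_j$, $j\ne i$, one at a time. At each step the current theory shares only $\Delta$-symbols with $U_j$ and entails $\mathrm{Cons}(U_i,\Delta)=\mathrm{Cons}(U_j,\Delta)$. By Fact 2.2(a) it stays satisfiable, so $P\not\models\chi$. ∎

The image of a theory under an update $h$ is obtained by forgetting. Let the superscript $\circ$ replace each fluent $F$ by a new predicate $F^\circ$, and put
$$h(T)=\mathrm{forget}\big(T^\circ\cup\{\forall\bar x(F(\bar x)\leftrightarrow\varphi_F^\circ(\bar x))\}_F,\ \{F^\circ\}_F\big).$$
The models of $h(T)$ are exactly the states $h(M)$ with $M\models T$. For bounded effects the forgotten predicates can be eliminated by quantifying over tuples, as is done for bounded theories in [9,22].

**Proposition 3.4 (Forgetting a bounded change).** *If $T$ is finite and first-order, and $h$ has bounded effect on $T$, then $h(T)$ is equivalent to a first-order sentence.*

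*Proof.* Let $b$ be the bound. For each fluent $F$, choose $b_F\le b$ and tuples of new variables $\bar y_{F,1},\dots,\bar y_{F,b_F}$. Let the superscript $\dagger$ replace every atom $F(\bar t)$ by $F(\bar t)\leftrightarrow\neg\bigvee_l\bar t=\bar y_{F,l}$. Thus $\chi^\dagger$ evaluates $\chi$ in the state obtained by reversing the truth values at the chosen tuples. The sentence
$$\exists\bar y\,\Big(T^\dagger\wedge\bigwedge_F\forall\bar x\big(F(\bar x)\leftrightarrow\varphi_F^\dagger(\bar x)\big)\Big)$$
holds in $K$ iff some state $M$ obtained from $K$ in this way satisfies $M\models T$ and $h(M)=K$. The disjunction of these sentences over all choices of the $b_F$ is equivalent to $h(T)$. ∎

## 4 Properties of Progression

Throughout this section, $w$ is a sequence of ground actions of a BAT, and the formulas $\varphi_F$ define its update.

**Definition 4.1 (Progression).** The *progression* of $T$ with respect to $w$ is the projective theory $w(T)$.

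For a single action, this is the second-order progression of Lin and Reiter [16] with the situation term suppressed. Up to unique name axioms, it is the theory $\mathcal D_{S_\alpha}(S_0/S_\alpha)$ studied in [19].

**Definition 4.2 (Conditions on an action sequence).** Let $(T_i)$ be a $\pi$-family. Each of the following conditions is said to hold *on $T$* if it holds for all models $M,N$ of $T$ and all $i$.

- **(A)** *Autonomy.* If $M=_{\tau_i}N$, then $w(M)=_{\tau_i}w(N)$.
- **(R)** *Reversibility.* If $w(M)=_\Delta w(N)$, then $M=_\Delta N$.
- **(S)** *Autonomy of the shared part.* If $M=_\Delta N$, then $w(M)=_\Delta w(N)$.
- **(E)** *Exchange.* If $w(M)=_\Delta w(N)$, then $M=_\Delta N$ and $w(M[i\leftarrow N])=w(M)[i\leftarrow w(N)]$.

Each condition is a single first-order entailment over two copies of $\tau$. Note that (R) concerns only the shared fluents, so private information may be erased freely.

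**Lemma 4.3.** *On the models of $T$ with any given domain, (A) implies (S), and the conjunction of (A) and (R) is equivalent to the conjunction of (E) and (S).*

*Proof.* Assume (A), and let $M=_\Delta N$ be models of $T$. The model $K=M[i\leftarrow N]$ of $T$ agrees with $N$ on $\tau_i$ and with $M$ on each $\tau_j$, $j\ne i$. By (A), $w(K)$ agrees with $w(N)$ on $\tau_i$ and with $w(M)$ on these $\tau_j$. As $n\ge2$, it follows that $w(M)=_\Delta w(N)$ and $w(K)=w(M)[i\leftarrow w(N)]$. This gives (S), and together with (R) it gives (E).

Conversely, (E) contains (R). If $M=_{\tau_i}N$, then $M[i\leftarrow N]=M$, so (S) and (E) give $w(M)=w(M)[i\leftarrow w(N)]$. This means that $w(M)=_{\tau_i}w(N)$. ∎

We first give three examples of what can go wrong.

**Example 2 (Decomposability lost without reversibility).** In Example 1, let $w=pump,\ shut(c)$. Condition (A) holds. We have $w(T)\models Wet(d)\leftrightarrow Worn(c)$, since both atoms record the old value of $Open(c)$. Take models $M,N$ of $T$ that differ only in $Open(c)$. Then $w(M)=_\Delta w(N)$, and $w(M)[1\leftarrow w(N)]$ violates this equivalence. By Proposition 3.2, $w(T)$ has no $\pi$-decomposition.

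**Example 3 (Exchange without autonomy).** In the signature of Example 1, let both components be $\{\neg Open(c)\}$. Consider an action whose only effect is to make $Open(c)$ true if $Wet(c)$ is false. It writes private information into a shared atom, as in [19, Example 7], and (A) fails. Nevertheless (E) holds. Indeed, if two successors agree on $\Delta$, then the old states agree on $\Delta$ and on $Wet(c)$, so an exchange of private blocks does not alter the effect.

**Example 4 (Finite inseparable components lost under an unbounded effect).** Let $\Delta=\{\mathit{Next}\}$, $\Sigma_1=\{Q\}$ and $\Sigma_2=\{F\}$, where only $F$ is a fluent. Let $T_1=\{\eta\}$, and let $T_2$ be $T_1$ with $F$ in place of $Q$. An action that empties $F$ satisfies (A) and (R), and the progression is $\{\eta,\forall x\,\neg F(x)\}$.

Suppose that a first-order sentence $\theta$ is the second component of an inseparable decomposition of this theory. By Proposition 3.3, $\theta$ entails every $\rho_k$. Hence a simple path with $k$ edges and empty $F$ satisfies $\rho_k\wedge\neg\theta$. By Fact 2.3, the set $\{\eta,\forall x\,\neg F(x),\neg\theta\}$ is satisfiable, which is a contradiction.

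A particular theory can remain decomposable by accident. The theorem of [19] asserts more than this: its conclusion persists when the components receive further axioms and static symbols, as long as they remain inseparable. We characterize preservation in this uniform sense.

**Definition 4.4 (Extensions and componentwise progression).** An *extension* of a $\pi$-family $(T_i)$ consists of

- a partition $\pi'=(\Delta';\Sigma_1',\dots,\Sigma_n')$, obtained by adding finitely many new static symbols (possibly none) to the blocks of $\pi$, and
- a $\pi'$-family $(T_i')$ with $T_i'\models T_i$ for all $i$.

It is *conservative* if every model of $T$ expands to a model of $T'$.

The sequence $w$ *admits componentwise progression* over $(T_i)$ if there is a map $\Pi$ such that, for every extension, the projective theories $\Pi(\pi',i,T_i')$, $1\le i\le n$, form an inseparable $\pi'$-decomposition of $w(T')$.

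Thus each new component depends only on the corresponding old one. The map $\Pi$ is otherwise arbitrary.

**Theorem 4.5 (Exact conditions for preservation of components).** *Let $(T_i)$ be a $\pi$-family, where $\Delta$ may contain fluents, and let $w$ be any sequence of ground actions of any BAT.*

1. *The progression $w(T')$ has a $\pi'$-decomposition for every extension iff (E) holds on $T$.*
2. *The sequence $w$ admits componentwise progression over $(T_i)$ iff (A) and (R) hold on $T$. In this case there are updates $h_i$ of $\tau_i$ such that one can take $\Pi(\pi',i,T_i')=h_i(T_i')$. These components are equivalent to first-order sentences if $w$ has bounded effect on $T$.*
3. *Let $w$ have bounded effect on $T$. Then $w(T')$ is equivalent to the union of a $\pi'$-family for every extension iff (E) holds on $T$ and (A) holds on the infinite models of $T$.*

*In each item, the conditions are already necessary for preservation in all conservative extensions.*

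*Proof.* Since $w$ neither reads nor changes new static symbols, each of (A), (R) and (E) passes from $T$ to every extension, domain by domain. So does boundedness of the effect. We prove the six implications in turn.

**1a) Sufficiency in item 1.** Let $M,N\models T'$ and $w(M)=_{\Delta'}w(N)$. By (E), the state $w(M)[i\leftarrow w(N)]$ is the image of the model $M[i\leftarrow N]$ of $T'$. Now apply Proposition 3.2.

**1b) Necessity in item 1.** For every $i$ and every fluent $F\in\tau_i$, add a static predicate $F^i$ to $\Sigma_i$ and the axiom $\forall\bar x(F^i(\bar x)\leftrightarrow F(\bar x))$ to $T_i$. These axioms are explicit definitions, so we obtain a conservative extension $(T_i^+)$. Every $M\models T$ has a unique expansion $M^+\models T^+$. The reduct of $M$ to $\tau_i$ can be read off the static symbols of $\Delta\cup\Sigma_i'$ in $w(M^+)$.

Let $M,N\models T$ with $w(M)=_\Delta w(N)$, and fix $i$. If $w(T^+)$ is decomposable, Proposition 3.2 gives a model $K$ of $T$ with
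$$w(K^+)=w(M^+)[i\leftarrow w(N^+)].$$
Comparing static symbols, we obtain $K=_{\tau_i}N$, and $K=_{\tau_j}M$ for $j\ne i$. Hence $M=_\Delta N$ and $K=M[i\leftarrow N]$. The $\tau$-reduct of the displayed equation is the equation in (E).

**2a) Sufficiency in item 2.** By Lemma 4.3, (S) holds. By (A), (S) and Fact 2.2(b), each $\varphi_F$ is equivalent under $T$ to a formula $\psi_F$, which is over $\Delta$ if $F\in\Delta$ and over $\tau_i$ if $F\in\Sigma_i$. These formulas define an update $h_0$ of $\Delta$ and updates $h_i$ of $\tau_i$. Each $h_i$ acts on $\Delta$-reducts as $h_0$, and
$$w(M)|_{\tau_i}=h_i(M|_{\tau_i})\quad\text{for all }M\models T.\tag{2}$$

Put $\Theta=\mathrm{Cons}(T,\Delta)$. By Proposition 3.3, every $T_i$ entails $\Theta$. A model of $\Theta$ need not expand to a model of $T$, but we claim that $h_0$ is injective on all models of $\Theta$.

Take two disjoint copies of $\tau$, marked $(1)$ and $(2)$. Let $\xi$ be the sentence over the two copies of $\Delta$ which says that they differ but have the same image under $h_0$. If the claim fails, then $\Theta^{(1)}\cup\Theta^{(2)}\cup\{\xi\}$ is satisfiable. Two applications of Fact 2.2(a) show that $T^{(1)}\cup T^{(2)}\cup\{\xi\}$ is satisfiable. By (2), a model of this theory is a pair of models of $T$ violating (R). This proves the claim.

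Now take any extension. By (2), $w(T')$ entails each $h_i(T_i')$. Conversely, let $K$ satisfy all the $h_i(T_i')$. For each $i$ choose a $\tau_i'$-structure $M_i\models T_i'$ with $h_i(M_i)=K|_{\tau_i'}$. The $\Delta$-reducts of the $M_i$ satisfy $\Theta$ and have the same image under $h_0$, so they coincide. The new shared symbols are static, so every $M_i$ interprets them as $K$ does. Hence the $M_i$ are reducts of a single model $M$ of $T'$, and $w(M)=K$ by (2). Thus the $h_i(T_i')$ decompose $w(T')$.

For a $\Delta'$-sentence $\chi$, (1) shows that $h_i(T_i')\models\chi$ iff $T_i'\models\chi^{h_0}$. As $\chi^{h_0}$ is a $\Delta'$-sentence, the latter does not depend on $i$. So the decomposition is inseparable.

Finally, suppose that $w$ has bounded effect on $T$, with bound $b$. For a fluent $F\in\tau_i$, the statement that $F$ and $\psi_F$ differ in at most $b$ tuples is a $\tau_i$-sentence entailed by $T$. By Proposition 3.3 it is entailed by $T_i$. Hence $h_i$ has bounded effect on $T_i'$, and Proposition 3.4 applies.

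**2b) Necessity in item 2.** Condition (E) holds by 1b), so by Lemma 4.3 it suffices to prove (S). Suppose that $M=_\Delta N$ are models of $T$ whose images differ on $\Delta$. We can pass from $M$ to $N$ through models of $T$ by replacing one private block at a time. So we may assume that $M$ and $N$ differ on one block only, say $\Sigma_1$.

Add to the shared block a static copy $s^*$ of every symbol $s\in\tau$. A star on a formula or theory denotes its translation into these copies. For $\sigma\subseteq\tau$, let the sentence $\sigma\approx\sigma^*$ say that every symbol of $\sigma$ coincides with its copy. Put
$$B=T^*\cup\{\Delta\approx\Delta^*\},\qquad X_i=B\cup T_i\cup\{\Sigma_i\approx\Sigma_i^*\},\qquad Y_1=B\cup T_1.$$
Every model of $B$ expands to a model of $X_i$, by interpreting $\Sigma_i$ as its copy. Hence the $\Delta'$-reducts of the models of each $X_i$, and of $Y_1$, are exactly the models of $B$. It follows that $(X_1,X_2,\dots,X_n)$ and $(Y_1,X_2,\dots,X_n)$ are extensions. Call their unions $X$ and $Y$.

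Write $\langle K,L\rangle$ for the structure that interprets $\tau$ as $K$ and the copies as $L$. The models of $X$ are the structures $\langle K,K\rangle$ with $K\models T$, so both extensions are conservative. Consider the $\Delta'$-sentence
$$\chi=\bigwedge_{F\in\Delta\text{ a fluent}}\forall\bar x\big(F(\bar x)\leftrightarrow\varphi_F^*(\bar x)\big).$$
If $K=_\Delta L$, then $w(\langle K,L\rangle)=\langle w(K),L\rangle$ satisfies $\chi$ iff $w(K)=_\Delta w(L)$. Therefore $w(X)\models\chi$. On the other hand $\langle N,M\rangle\models Y$, and so $w(Y)\not\models\chi$.

By Proposition 3.3, however, each of $w(X)$ and $w(Y)$ entails $\chi$ iff their common component $\Pi(\pi',2,X_2)$ does. This is a contradiction.

**3a) Sufficiency in item 3.** The hypotheses pass to extensions, so it is enough to treat $T$ itself. The failure of (A) is a first-order property of a pair of states, and it has no infinite instance. By compactness, there is a number $e$ such that (A) holds on all models of $T$ with at least $e$ objects.

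Let $\lambda$ say that there are at least $e$ objects. The theories $T_i\cup\{\lambda\}$ form a $\pi$-family, because $\lambda$ is a $\Delta$-sentence, and (A) and (R) hold on their union. By 2a), $w(T\cup\{\lambda\})$ has an inseparable decomposition into first-order sentences $\theta_i$, each of which entails $\lambda$.

By 1a) and Proposition 3.2, the theories $P_i=\mathrm{forget}(w(T),\tau\setminus\tau_i)$ decompose $w(T)$. Up to isomorphism, $P_i$ has finitely many models with fewer than $e$ objects, so these models are defined by a first-order $\tau_i$-sentence $\zeta_i$. The class of $\Delta$-reducts of the models of $\zeta_i$ does not depend on $i$.

Considering large and small domains separately, we see that the sentences $\theta_i\vee\zeta_i$ decompose $w(T)$. They are inseparable, since
$$\mathrm{Cons}(\theta_i\vee\zeta_i,\Delta)=\mathrm{Cons}(\theta_i,\Delta)\cap\mathrm{Cons}(\zeta_i,\Delta).$$

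**3b) Necessity in item 3.** Again (E) holds by 1b), so it suffices to prove (S) on infinite models. Suppose that it fails, and repeat the construction of 2b) with infinite $M$ and $N$. In addition, add a new static predicate $\mathit{Next}$ to the shared block and a new static predicate $Q$ to the first private block. Put
$$W_1=Y_1\cup\{(\Sigma_1\approx\Sigma_1^*)\vee\eta\}.$$
Since $X_1\models W_1$ and $W_1\models Y_1$, the family $(W_1,X_2,\dots,X_n)$ is a conservative extension. Every model of its union $W$ satisfies $X$ or $\eta$. Hence $w(W)\models\chi\vee\rho_k$ for all $k$.

Suppose that $w(W)$ is equivalent to the union of a $\pi'$-family with second component $\theta$. By Proposition 3.3, $\theta\models\chi\vee\rho_k$ for all $k$. Given $k$, expand $\langle N,M\rangle$ by interpreting $\mathit{Next}$ as a simple path with exactly $k$ edges. This is possible because the domain is infinite. The image of the expansion under $w$ falsifies $\chi$ and $\rho_{k+1}$, and therefore falsifies $\theta$.

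By (1), $Y\cup\{\neg\theta^w,\rho_k\}$ is satisfiable for every $k$. The predicate $Q$ does not occur in $Y$ or in $\theta^w$. By Fact 2.3, $Y\cup\{\neg\theta^w,\eta\}$ has a model. This is a model of $W$ whose image falsifies $\theta$, contrary to $w(W)\models\theta$. ∎

Example 3 separates item 1 from items 2 and 3. Example 4 shows that the bound on the effect cannot be omitted from item 3. Without any bound, the following first-order conclusions remain.

**Corollary 4.6 (First-order components for arbitrary effects).** *Let (A) and (R) hold on the union $T$ of a $\pi$-family, and let $h_i$ be as in Theorem 4.5.*

1. *A first-order $\tau_i$-sentence follows from $w(T)$ iff it follows from $h_i(T_i)$.*
2. *The first-order theories $\mathrm{Cons}(h_i(T_i),\tau_i)$ form an inseparable $\pi$-decomposition of $\mathrm{Cons}(w(T),\tau)$.*
3. *If $w(T)$ is equivalent to a first-order sentence, then it also has a $\pi$-decomposition into finite first-order components, which need not be inseparable.*

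*Proof.* Items 1 and 2 follow from Theorem 4.5 and Proposition 3.3. For item 3, apply compactness to the decomposition in item 2. ∎

We now give conditions that are easier to check. Call a ground action *aligned* with $\pi$ if its formula for a fluent $F$ is over $\Delta$ when $F\in\Delta$, and over $\tau_i$ when $F\in\Sigma_i$. Such an action restricts to an update of $\Delta$ and of each $\tau_i$.

**Corollary 4.7 (Preservation along aligned sequences).** *Let $(T_i)$ be a $\pi$-family, and let $w=\alpha_1\dots\alpha_t$ consist of aligned actions. Suppose that for each $l$ there is a $\Delta$-sentence $\Gamma_l$ such that*

- *$\alpha_l$ is injective on the $\Delta$-structures satisfying $\Gamma_l$, and*
- *starting from any model of $T$, the sentence $\Gamma_l$ holds after $\alpha_1\dots\alpha_{l-1}$.*

*Then the progressions $w(T_i)$, each computed within $\tau_i$, form an inseparable $\pi$-decomposition of $w(T)$. They are finite and first-order, up to equivalence, if the actions have local effects, or if the BAT is bounded and $w$ is executable.*

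*Proof.* Alignment is preserved by composition, and it implies (A). Suppose that the runs from two models of $T$ agree on $\Delta$ after step $l$. Both satisfy $\Gamma_l$ before this step, so they agree on $\Delta$ before it. Backward induction gives (R). Now apply Theorem 4.5, taking $\psi_F=\varphi_F$ in part 2a) of its proof. ∎

For an executable sequence, the second condition holds for any $\Delta$-sentence $\Gamma_l$ implied by the precondition of $\alpha_l$. If $\Delta$ contains no fluents, both conditions hold with $\Gamma_l=\top$. Together with Theorem 4.5, the corollary answers the question of [19] about bounded action theories, for preservation in the sense of Definition 4.4.

Let us check that the main theorem of [19] is a special case. There, the SSAs fall into groups that share only symbols of $\Delta_1$, and the initial components share only symbols of $\Delta_2$. Each group is assigned to a component that contains all symbols common to the group and the initial theory. The signature $\Delta$ consists of $\Delta_1$, $\Delta_2$ and the arguments of the action, and it contains no fluents.

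Let $\tau_j$ consist of the state symbols of $\Delta$, of the $j$-th component, and of the groups assigned to it. A symbol outside $\Delta$ occurs in at most one component and at most one group. If it occurs in both, then that group is assigned to that component. So the $\tau_j$ meet only in $\Delta$, the action is aligned, and Corollary 4.7 applies. In [19], decomposability is also asserted when the components are not inseparable. This follows from the same argument as in 2a), because here $h_0$ is the identity and local effects are bounded on every theory.

**Example 1 (continuation).** The actions $pump$ and $\mathit{flip}(c)$ are aligned and injective on all $\Delta$-structures. So every sequence of them preserves both properties, although the shared fluent changes and its value is unknown. Let $O(x)$ abbreviate $Open(x)\leftrightarrow x\ne c$. After $pump,\ \mathit{flip}(c)$ the components are
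$$\big\{\forall x(Feeds(x,d)\leftrightarrow x=c),\ \forall y\big(Wet(y)\leftrightarrow\exists x(O(x)\wedge Feeds(x,y))\big)\big\}$$
and $\{\forall x(Worn(x)\leftrightarrow O(x))\}$. If $shut(x)$ has the precondition $Open(x)$, then preservation also holds for all executable sequences that additionally use $shut(c)$.

The necessity proofs in Theorem 4.5 use new symbols, and in general this is unavoidable. An action that swaps the extensions of two unary fluents, with $\Delta=\varnothing$ and $\Sigma_i=\{F_i\}$ for $i=1,2$, turns every $\pi$-family into a $\pi$-family, yet it violates (A). We now show that for local effects the original signature suffices.

Let $w$ consist of local-effect actions, and let $C$ be the set of their argument constants. Let $\Omega$ be the set of ground fluent atoms with arguments in $C$. Divide it into $\Omega_0,\Omega_1,\dots,\Omega_n$ according to whether the fluent lies in $\Delta,\Sigma_1,\dots,\Sigma_n$, and put $q=2^{|\Omega_0|}$. The last two theorems assume the following.

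> **(H)** We have $C\subseteq\Delta$. Every $\Sigma_i$ contains a predicate $G_i$, static or fluent, with at least one object argument. Finally, $\Gamma$ is a satisfiable finite first-order $\Delta$-theory whose models have at least $|C|+q+1$ objects.

A *$\pi$-family over $\Gamma$* is one whose members all entail $\Gamma$. Conditions "on $\Gamma$" refer to the family $(\Gamma,\dots,\Gamma)$.

Define the *marker* $\mu_i(M)$ as the minimum of $q+1$ and the number of objects $u$, not named by $C$, for which $G_i(u,\dots,u)$ holds in $M$. We use three properties of markers.

- Each statement $\mu_i=k$ is a first-order $\tau_i$-sentence.
- Markers are unchanged by $w$, since $w$ changes only atoms of $\Omega$.
- In a state satisfying $\Gamma$, we can give $\mu_i$ any value in $\{0,\dots,q+1\}$ without altering the atoms of $\Omega$ or any symbol other than $G_i$.

**Theorem 4.8 (A converse in the original signature).** *Let $w$ consist of local-effect actions, assume (H), and suppose that $w$ maps states satisfying $\Gamma$ to states satisfying $\Gamma$. The following are equivalent.*

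(a) *For every $\pi$-family over $\Gamma$, the progression $w(T)$ has a $\pi$-decomposition.*

(b) *For every $\pi$-family over $\Gamma$, the progression $w(T)$ is equivalent to the union of a $\pi$-family.*

(c) *Conditions (A) and (R) hold on $\Gamma$.*

*Proof.* Every $\pi$-family over $\Gamma$ is an extension of $(\Gamma,\dots,\Gamma)$, so (c) implies (b) by Theorem 4.5. Clearly (b) implies (a). We assume (a) and derive (c) in three steps. Call two states *apart* if they differ both in $\mu_1$ and in $\mu_2$.

**1) Reversibility for states that are apart.** Let $M,N\models\Gamma$ be apart, with $w(M)=_\Delta w(N)$. We show that $M=_\Delta N$.

The $\Delta$-reducts of $M$ and $N$ agree outside $\Omega_0$. If they differ, then some literal $\ell$ over $\Omega_0$ is true in $M$ and false in $N$. Put $k_i=\mu_i(M)$ and
$$T_i=\Gamma\cup\{\ell\leftrightarrow(\mu_i=k_i)\}\quad(i=1,2),\qquad T_i=\Gamma\quad(i>2).$$
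Every $\Delta$-structure satisfying $\Gamma$ expands to a model of each $T_i$, so this is a $\pi$-family over $\Gamma$. Both $M$ and $N$ satisfy $T$. The sentence $(\mu_1=k_1)\leftrightarrow(\mu_2=k_2)$ follows from $T$, and hence from $w(T)$. It fails in $w(M)[1\leftarrow w(N)]$, which contradicts (a) and Proposition 3.2.

**2) Conditions (S) and (R).** Fix a $\Delta$-structure satisfying $\Gamma$. Let $\mathcal Z$ be the set of $\Delta$-structures that satisfy $\Gamma$ and agree with it outside $\Omega_0$. Then $|\mathcal Z|\le q$. For an interpretation $x$ of all private symbols on this domain, let $g_x(Z)$ be the $\Delta$-reduct of $w(Z,x)$. Since $w$ preserves $\Gamma$, the map $g_x$ sends $\mathcal Z$ into itself. Step 1 says that
$$x,y\text{ are apart and }g_x(Z)=g_y(Z')\quad\Longrightarrow\quad Z=Z'.\tag{3}$$
In other words, $(Z,x)\mapsto g_x(Z)$ is a proper colouring, with $|\mathcal Z|$ colours, of the product of the complete graph on $\mathcal Z$ with the apartness graph. We show that it depends only on $Z$, following the unique colourability argument of [11].

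Choose $x_0,\dots,x_{q+1}$ so that $\mu_1=\mu_2=l$ in $x_l$. These interpretations are pairwise apart. For each $Z$, some value occurs at least twice among the $q+2$ values $g_{x_l}(Z)$. Choose such a value and call it $g(Z)$. Then
$$g_{x_l}(Z')=g(Z)\quad\Longrightarrow\quad Z'=Z,\tag{4}$$
by (3), because $g(Z)=g_{x_{l'}}(Z)$ for some $l'\ne l$.

By (4), $g$ is injective, and so it is a permutation of $\mathcal Z$. Each $g_{x_l}(Z')$ is therefore of the form $g(Z)$, and (4) gives $g_{x_l}=g$ for all $l$.

Now let $x$ be arbitrary. Its two markers exclude at most two of the $q+2\ge3$ indices, so $x$ is apart from some $x_l$. Given $Z'$, choose $Z$ with $g_x(Z')=g(Z)=g_{x_l}(Z)$. By (3), $Z=Z'$. Hence $g_x=g$, which proves (S). If two states satisfying $\Gamma$ have images that agree on $\Delta$, then their $\Delta$-reducts lie in the same set $\mathcal Z$. So the injectivity of $g$ proves (R).

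**3) Condition (A).** Let $M=_{\tau_i}N$ satisfy $\Gamma$. By changing one block at a time, we may assume that they differ only on one block $\Sigma_j$, with $j\ne i$. By passing through a third interpretation of $\Sigma_j$ if necessary, we may also assume that $k=\mu_j(M)$ differs from $\mu_j(N)$.

Let $\delta_l(M)$ be the conjunction of the literals over $\Omega_l$ that are true in $M$. Let $\Gamma'$ consist of $\Gamma$, the sentence $\delta_0(M)$, and the equalities and inequalities between constants of $C$ that hold in $M$. Put $T_l=\Gamma'\cup\{\delta_l(M)\}$ for $l\ne j$, and
$$T_j=\Gamma'\cup\{(\mu_j=k)\to\delta_j(M),\ \ (\mu_j\ne k)\to\delta_j(N)\}.$$
Since $\Gamma'$ fixes which constants of $C$ coincide, every $\Delta$-structure satisfying $\Gamma'$ expands to a model of each component. So this is a $\pi$-family over $\Gamma$, and $M,N\models T$.

By (S), $w(M)=_\Delta w(N)$. By (a) and Proposition 3.2, there is a model $K$ of $T$ with
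$$w(K)=w(N)[i\leftarrow w(M)].$$
As $M=_{\tau_i}N$, the right-hand side agrees with $N$ outside $\Omega$. Hence so does $K$, and in particular $\mu_j(K)=\mu_j(N)$. The theory $T$ now forces all atoms of $\Omega$ to have the same values in $K$ as in $N$. Therefore $K=N$, and the displayed equation gives $w(M)=_{\tau_i}w(N)$. ∎

The invariance of $\Gamma$ is automatic when $\Gamma$ mentions no fluents. It cannot be omitted: with a cardinality axiom added to $\neg Open(c)$, Example 3 satisfies (H) and (a), but not (c).

It remains to measure what is lost when autonomy holds and reversibility fails. If (A) holds on $\Gamma$, then by (S) and Fact 2.2(b), $w$ acts on the $\Delta$-structures satisfying $\Gamma$ as some update $h_0$. A *fibre* is a maximal set of such structures with a common image under $h_0$. The members of a fibre agree outside $\Omega_0$, so there are at most $q$ of them. Let $m$ be the largest size of a fibre. Thus $m=1$ iff (R) holds. Let $\pi_r$ be $\pi$ with new static letters $p_1,\dots,p_r$ added to the shared block.

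**Theorem 4.9 (The exact cost of irreversibility).** *Let $w$ consist of local-effect actions, assume (H), and let (A) hold on $\Gamma$.*

1. *If $2^r\ge m$, then for every $\pi$-family over $\Gamma$ we have $w(T)\equiv\mathrm{forget}(P,\{p_1,\dots,p_r\})$, where $P$ is the union of some $\pi_r$-family.*
2. *There is a $\pi$-family over $\Gamma$ such that, whenever $2^r<m$, this equivalence fails for every theory $P$ that has a $\pi_r$-decomposition.*

*Proof.* Read the truth values of the atoms of $\Omega_0$, in a fixed order, as a binary number $\mathit{code}\in\{0,\dots,q-1\}$. Distinct members of a fibre have distinct codes.

1) Let the *rank* of $Z\models\Gamma$ be the number of members of its fibre with a smaller code. It is less than $m$. Every member of the fibre arises from $Z$ by reversing the truth values at the tuples named by some subset of $\Omega_0$. For each such subset, the resulting structure is definable in $Z$. So a $\Delta$-sentence about $Z$ expresses that this structure satisfies $\Gamma$, has the same $h_0$-image as $Z$, and has a given code. It follows that each value of the rank is defined by a $\Delta$-sentence.

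Add to every $T_i$ the definitions stating that $p_1,\dots,p_r$ are the binary digits of the rank. The same definitions over $\Delta$ are added to all components, so the result is a $\pi_r$-family $(T_i^+)$. It inherits (A). It satisfies (R), because a member of a fibre is determined by its rank and the letters are static. By Theorem 4.5, $w(T^+)$ is equivalent to the union $P$ of a $\pi_r$-family. Every model of $T$ expands to a model of $T^+$, so the $\tau$-reducts of the models of $P$ are the models of $w(T)$.

2) We use a fooling set argument, as in communication complexity [14]. Put $T_i=\Gamma\cup\{\mu_i=\mathit{code}\}$ for $i=1,2$, and $T_i=\Gamma$ for $i>2$. Every $\Delta$-structure satisfying $\Gamma$ expands to a model of $T$, so this is a $\pi$-family over $\Gamma$. Moreover, $w(T)\models\mu_1=\mu_2$.

Suppose that $2^r<m$ and that a decomposable $P$ satisfies the equivalence. Expand the members of a largest fibre to models $M_1,\dots,M_m$ of $T$, and expand each $w(M_l)$ to a model $K_l$ of $P$. The $K_l$ agree on $\Delta$ and have pairwise distinct values of $\mu_1$. Two of them, say $K_l$ and $K_{l'}$, agree on all the letters. By Proposition 3.2, $K_l[1\leftarrow K_{l'}]$ is a model of $P$. Its $\tau$-reduct has $\mu_1\ne\mu_2$, which is a contradiction. ∎

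For instance, in Example 1 take $w=shut(c_1)\dots shut(c_t)$, with the constants $c_l$ shared and with $\Gamma$ consisting only of the cardinality axiom. Then $m=2^t$, so exactly $t$ letters are needed in the worst case.

## 5 Summary and Future Work

We have determined when progression respects a fixed partition of the signature, for finite first-order initial theories with inseparable components. The results are collected below. Shared fluents are allowed in every row.

| Property | Setting | Exact condition | Reference |
|---|---|---|---|
| Decomposability of all extensions | arbitrary actions | (E) | Theorem 4.5(1) |
| Componentwise progression of all extensions, with inseparable results | arbitrary actions | (A) and (R) | Theorem 4.5(2) |
| Finite inseparable first-order components for all extensions | bounded effect | (E), and (A) on infinite models | Theorem 4.5(3) |
| Decomposability of all $\pi$-families over $\Gamma$, with or without finite inseparable components | local effects, (H), invariant $\Gamma$ | (A) and (R) | Theorem 4.8 |
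| Both properties restored by $r$ shared letters, for all $\pi$-families over $\Gamma$ | local effects, (H), (A) | $2^r\ge m$ | Theorem 4.9 |

For aligned actions, sharing a fluent is harmless as long as no information about it is erased. Locality of effects is needed only to keep the components finite and first-order, and any uniform bound on the number of changed atoms serves equally well.

Several questions remain. We have not characterized when finite inseparable first-order components exist under unbounded effects. Our proofs rely on first-order interpolation and definability, so they do not transfer directly to description logics. It would also be useful to extend Theorem 4.9 to actions that are not autonomous, where the added symbols must carry information from one component to another.
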